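# Accurate Split Finding on Tall Tables with Bilateral Statistical Differential Privacy Takes Θ(nd log b) Oblivious Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated boosting, one party holds $n$ labels and another holds $d$ features, each quantized into $b$ buckets. Differential privacy has been proposed as a cheap replacement for cryptography when choosing among the $N=d(b-1)$ possible splits. We determine how much cryptography it can replace when both parties need privacy and the table is tall, meaning that $N$ is large but at most a small power of $n$.

Our model has honest-but-curious, computationally unbounded parties, constant privacy budgets, and $\delta\le 1/\mathrm{poly}(N)$. Open communication is free. We count the bits that the feature party exchanges with an arbitrary ideal cryptographic oracle.

Without the oracle, one can find a split whose expected score is within $O(\sqrt{n\log N})$ of the best. We prove that reaching $\sqrt n/\mathrm{poly}(N)$ with any constant probability takes $\Omega(nd\log b)$ bits, and we match this with oblivious transfers. For $N\to\infty$ with $N=n^{o(1)}$, the leading constant is sharp. If the oracle exchange is 99% of the size of the table, the optimal expected error is still $n^{1/2\pm o(1)}$. At the full size it drops to $O(\log N)$.

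## 1 Introduction

Organizations often hold different attributes of the same people. An insurer may know who filed a claim, while a clinic holds the measurements that would predict it. Vertical federated learning lets them train a model together, and boosted trees such as XGBoost [2] are a common choice. The basic step is to find the feature and threshold that best separate the labels. This step touches the private data of both the label holder, called the *active party* (AP), and the feature holder, called the *passive party* (PP).

**Existing Solutions.** Cryptographic protocols [3, 5] are accurate but expensive. Protocols based on differential privacy (DP) [4] are fast but noisy. Zhang et al. [1] ask for three things together: near-centralized utility, DP for both parties, and as few cryptographic operations as possible. Their protocol, MaskedXGBoost, aims to use none.

Known lower bounds show that some cryptography is needed to estimate a single inner product with error well below $\sqrt n$ [6, 7, 8]. They do not say how much. They also leave open an attractive possibility for trees. The output is only an index, so noisy messages might do most of the search, leaving a small secure computation to finish it.

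**Our Contributions.** We rule out this possibility in the worst case for tall tables. The results concern statistical DP with an ideal oracle, and are stated here for constant budgets and $\delta\le1/\mathrm{poly}(N)$.

- **(C1) A Tight Cost for Split Finding.** Suppose that $N$ is large and $n\ge\mathrm{poly}(N)$. Finding a split within $\sqrt n/\mathrm{poly}(N)$ of the best, with constant probability, forces PP to exchange $\Omega(nd\log b)$ bits with the oracle (Theorem 2). A protocol with $O(nd\log b)$ oblivious transfers attains the centralized error $O(\log N)$ (Theorem 1).
- **(C2) An All-or-Nothing Threshold.** For $N\to\infty$ with $N=n^{o(1)}$, saving any fixed fraction of the table's $nd\log b$ bits raises the optimal expected error from $O(\log N)$ to $n^{1/2\pm o(1)}$ (Corollary 1).
- **(C3) A Reduction to Linear Measurements.** On a suitable family of inputs, every such protocol behaves like a linear sketch of the score vector. Each measured direction is paid for in oracle bits (Theorem 3).

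The obstacle is bilateral. If either party needs no privacy, it can send its data to the other, and error $O(\log N)$ requires no oracle.

## 2 Preliminaries

### 2.1 XGBoost

AP holds labels $y_1,\dots,y_n\in\{\pm1\}$, and PP holds rows $x_1,\dots,x_n\in[b]^d$. A *candidate* is a pair $c=(f,t)\in[d]\times[b-1]$. Put
$$m_c(x)=\mathbf 1[x_f\le t],\qquad n_c=\sum_i m_c(x_i),\qquad G_c=\sum_i m_c(x_i)y_i,\qquad G=\sum_i y_i .$$

We study the root of the first tree, with logistic loss and initial predictions $1/2$. The gradients are $-y_i/2$ and the Hessians are $1/4$. Fix the regularizer $\lambda>0$ and write $\Lambda=4\lambda$. Up to an additive constant, the splitting score is
$$L_c=\frac12\left(\frac{G_c^2}{n_c+\Lambda}+\frac{(G-G_c)^2}{n-n_c+\Lambda}-\frac{G^2}{n+\Lambda}\right).\tag{1}$$
The error of an output $J$ is its *regret*, $\max_cL_c-L_J$.

### 2.2 Differential Privacy

A mechanism is $(\varepsilon,\delta)$-DP if its output laws $\mathbb P,\mathbb P'$ on inputs differing in one record satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for every event $E$. Applying this inequality to the event below gives
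$$\mathbb P\big[\,d\mathbb P/d\mathbb P'>2e^\varepsilon\,\big]\le2\delta.\tag{2}$$

Given $N$ scores of sensitivity $O(1)$, the *exponential mechanism* [12] selects one with $(\varepsilon,0)$-DP and expected regret $O(\varepsilon^{-1}\log N)$. The scores (1) have sensitivity $O(1)$ (Appendix C).

### 2.3 Notations

We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean or operator norm, and $e_c$ for a coordinate vector. The notation $u\lesssim v$ means $u\le N^Cv$ for an absolute constant $C$. Thresholds on $N$, and constants in upper bounds, may depend on $\lambda$.

## 3 Problem Statement and Existing Solutions

### 3.1 Problem Statement

**Protocols.** AP and PP exchange finitely many finite messages on an open channel. Each can also exchange bits privately with an *oracle*, which is any randomized, stateful algorithm that starts with no data. This covers oblivious transfer (OT), a dealer of correlated randomness, a random oracle, and a trusted processor.

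Let $T$ be the open transcript and $V$ the string of bits exchanged between PP and the oracle, in both directions. PP's past messages, sent and received, determine the medium and direction of its next step. The output $J$ is a function of $\Pi=(T,V)$.

**Threat Model and Design Goals.** Both parties follow the protocol and are computationally unbounded. We formalize the three goals of [1] as follows.

- **G1: Utility.** The regret is small on every input.
- **G2: Privacy.** PP's view is $(\varepsilon_{\rm AP},\delta)$-DP in the labels, and AP's view is $(\varepsilon_{\rm PP},\delta)$-DP in the rows. A view contains the party's input, coins and messages.
- **G3: Efficiency.** The *cost* $k$, the maximum length of $V$, is small.

All protocols below satisfy G2. A one-out-of-two bit OT costs two bits, whichever role PP plays. Open messages and AP's use of the oracle are free.

### 3.2 Existing Solutions

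**The Two Extremes.** The following baselines are standard. Appendix C gives the details.

**Proposition 1.** *Fix $\varepsilon_{\rm AP}=\varepsilon_{\rm PP}>0$ and $\delta=0$. Expected regret $O(\sqrt{n\log N}+\log N)$ is attainable at cost $0$. Expected regret $O(\log N)$ is attainable at cost $\lceil nd\log b\rceil$.*

**MaskedXGBoost.** In [1], PP draws a nondegenerate Gaussian matrix $B$ with $W<n$ columns. AP returns its gradient vector $g$ plus a combination of those columns.

This does not satisfy G2. For fixed $g\ne g'$, almost surely $g-g'$ lies outside the column span of $B$. The event that the reply lies in $g+\mathrm{span}(B)$ therefore has probability one under $g$ and zero under $g'$, and PP can check it. The analysis of AP's privacy in [1] averages over $B$, so it applies to an observer who does not know $B$. See [15] for a related limitation of low-rank masks. Our lower bound applies to every repair of the protocol within the model above.

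## 4 Our Construction: Nearly Tied Splits

### 4.1 Overview

We construct inputs whose scores, after shifting and scaling, approximate a prescribed vector $\theta\in\mathbb R^N$. Most records are uniformly random. A small block of padding cancels their contribution to the scores and leaves $\theta$ behind. The padding is computed from a noisy *hint*. It forms part of the hard input, and the protocol is unchanged.

Let $R=N^a$ for a large constant $a$, assume $n\ge R^4$, and set
$$\tau=\sqrt n/R,\qquad q=\lfloor n/(2bN)\rfloor,\qquad n'=n-2bq .$$

### 4.2 The Four Steps

**(S1) Base Point.** For $c=(f,t)$, put
$$\bar n_c=\frac{tn}{b},\qquad v_c=\frac{n}{\bar n_c+\Lambda}+\frac{n}{n-\bar n_c+\Lambda}\in[2,2b],\qquad \bar G_c=\frac{q}{2\sqrt{v_c}} .$$
At $(G_c,n_c,G)=(\bar G_c,\bar n_c,0)$, every candidate has the same score $\bar L=q^2/(8n)$. Let $\alpha_c,\alpha_c',\alpha_c''$ be the three partial derivatives of (1) at this point. Differentiation gives
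$$\alpha_c=\frac{q\sqrt{v_c}}{2n}\in\Big[\frac1{8bN},\frac14\Big],\qquad |\alpha'_c|,|\alpha''_c|\le\frac14 .$$

**(S2) Free Records.** Draw $X=(x_1,\dots,x_{n'})$ and $y=(y_1,\dots,y_{n'})$ uniformly and independently. Their first-order contribution to the scores is the vector $S$ with
$$S_c=\sum_{i\le n'}\Big(\alpha_c\,m_c(x_i)y_i+\alpha'_c\,(m_c(x_i)-t/b)+\alpha''_c\,y_i\Big).$$
The summands are independent and centered, and lie in $[-1,1]$.

**(S3) Hint.** Let $w\in\mathbb R^N$ have independent standard logistic coordinates, and set
$$z=S-\tau(N\theta+w).$$

**(S4) Padding.** The other $2bq$ labels are fixed, half positive and half negative. Let $j_c$ be the integer in $[-q/2,q/2]$ nearest to $(\bar G_c-z_c/\alpha_c)/2$, and put $j_{(f,0)}=j_{(f,b)}=0$.

For feature $f$, place in bucket $t$ exactly $q+j_{(f,t)}-j_{(f,t-1)}$ positive padding records and $q-j_{(f,t)}+j_{(f,t-1)}$ negative ones, by a fixed rule. These counts are nonnegative and have the right totals. The padding depends only on $z$. It contributes $2j_c$ to $G_c$ and $2qt$ to $n_c$.

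### 4.3 Putting Things Together

Run the protocol on this input and record $\omega=(X,z,\Pi)$. Write $p_\theta(\omega)$ for its density, with respect to Lebesgue measure in $z$ and counting measure in the other coordinates. The output $J$ is a function of $\omega$.

## 5 Theoretical Analysis

### 5.1 Upper Bound

**Theorem 1.** *Fix $\varepsilon_{\rm AP}=\varepsilon_{\rm PP}>0$ and $\delta=0$. If $b\le\sqrt n$, there is a protocol with expected regret $O(\log N)$ whose only oracle calls are $O(nd\log b)+N\,\mathrm{polylog}(nN)$ bit OTs.*

The protocol combines standard components and is described in Appendix C.

### 5.2 Lower Bound

Both of the next two theorems concern a protocol of cost $k$ under the following hypothesis.

**(H)** With $R=N^a$, we have $n\ge R^4$, $\delta\le1/R$ and $\varepsilon_{\rm AP}\le\ln N$. On every input, the regret is at most $\sqrt n/R$ with probability at least $1-\beta$.

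**Theorem 2.** *There is an absolute constant $a_0$ such that the following hold.*

*(i) Fix $\beta<1$. There is a constant $C_\beta$ such that, for all large $N$, (H) with $a=a_0$ implies*
$$k\ge n\big(C_\beta^{-1}\,d\log b-\varepsilon_{\rm PP}\log e-3\big).$$

*(ii) Fix $\eta\in(0,1)$. For all large $N$, (H) with $a=a_0/\eta$ and $\beta\le1/R$ implies*
$$k\ge n\big((1-\eta)\,d\log b-\varepsilon_{\rm PP}\log e-3\big).$$

The proof is in Appendix B. Since $d\log b\ge\log N$, the subtracted terms are of lower order for a constant budget.

### 5.3 Reduction to Linear Measurements

One cannot simply add up lower bounds for the individual candidates. PP may send the oracle combinations of its columns, each of which tests many candidates at once. The next theorem shows that, on our inputs, such linear measurements are essentially all that a protocol can make.

**Theorem 3.** *Assume (H), with $a$ and $N$ sufficiently large. There is a subspace $U(\omega)\subseteq\mathbb R^N$, not depending on $\theta$, with the following properties. Write $P$ for the orthogonal projection onto $U$ and $\gamma=1-\dim U/N$.*

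*(a) **Correctness.** If $\|\theta\|_\infty\le N$, then $\Pr_\theta[\theta_J\le\max_c\theta_c-1]\le\beta+e^{-N/10}$.*

*(b) **Flatness.** For every $\theta\in\mathbb R^N$,*
$$\int\|P(\omega)\nabla_\theta p_\theta(\omega)\|\,d\omega\le\xi:=R^{-1/5}.$$

*(c) **Cost.** If $\theta$ is drawn from any prior, then*
$$k\ge n\big(\mathbb E[\gamma^2]\,d\log b-\varepsilon_{\rm PP}\log e-3\big).$$

The proof is in Appendix A. The space $U$ consists of the directions in which PP's rows remain unpredictable. AP's privacy makes the protocol nearly blind to $\theta$ along $U$. PP's privacy prevents the open channel from shrinking $U$ by much.

### 5.4 Consequences

**Corollary 1.** *Fix $\varepsilon_{\rm AP}=\varepsilon_{\rm PP}>0$ and $\kappa\in(0,1/2)$, and let $\delta\le n^{-\kappa}$.*

*(i) If $N$ is large and $N\le n^{\kappa/(2a_0)}$, then $\Theta(nd\log b)$ bit OTs are necessary and sufficient for regret $n^{1/2-\kappa}$ with probability $2/3$.*

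*(ii) Let $N\to\infty$ with $N=n^{o(1)}$, and fix $\eta\in(0,1)$. The optimal worst-case expected regret is $n^{1/2\pm o(1)}$ whenever $k\le(1-\eta)nd\log b$. It is $O(\log N)$ whenever $k\ge\lceil nd\log b\rceil$.*

*Proof.* In (i) we have $N^{a_0}\le n^{\kappa/2}$, so (H) holds and Theorem 2(i) applies. Theorem 1 and Markov's inequality give the upper bound.

In (ii), apply Theorem 2(ii) with $\eta/2$. On some input, the regret exceeds $\sqrt n/R$ with probability more than $1/R$, where $R=n^{o(1)}$. The upper bounds are Proposition 1. ∎

**Remark.** Inputs that use only the buckets $1,\dots,b'-1$ and $b$ form an instance with $b'$ buckets. Taking $b'=\min(b,\lfloor n^{\kappa/(4a_0)}\rfloor)$ extends the lower bound in (i) to all $b\le n$, provided $d\le n^{\kappa/(4a_0)}$. In particular, searching all $n-1$ thresholds of each feature costs $\Omega_\kappa(nd\log n)$.

## 6 Related Work

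**Two-Party Differential Privacy.** McGregor et al. [6] proved that inner products require error $\tilde\Omega(\sqrt n)$ without cryptography. We use two of their ideas: a private transcript leaves each input bit unpredictable, and privacy limits mutual information. Haitner et al. showed that computationally private protocols imply key agreement at error $o(\sqrt n)$ [7] and OT at error $O(n^{1/6})$ [8]. Those results identify a necessary primitive, whereas ours count its uses. Recent minimax results for vertically partitioned correlation and regression [16, 17] concern protocols without an oracle.

**The Cost of Secure Computation.** Beimel and Malkin [9] and Winkler and Wullschleger [10] proved lower bounds on the number of OTs needed for secure function evaluation. Our cost argument follows [10] in decoding one party's input from the transcript and that party's secret resource. Their decoding requires the view to be nearly independent of the other party's input. This fails under DP, where distant inputs can give almost disjoint views. Groce et al. [11] showed that DP leakage can speed up private set intersection. Corollary 1 limits such savings for split finding.

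**Techniques.** Theorem 3 is in the spirit of lifting theorems [18] and of reductions from streaming algorithms to linear sketches [19]. Planting one large coordinate is familiar from $\ell_\infty$ lower bounds [20]. Identity (4) is a discrete integration by parts of the kind used in Stein's method [21]. The maximum-determinant choice in Appendix A.4 is the one used for barycentric spanners [22].

## 7 Conclusion and Future Work

On tall tables, and in the worst case, bilateral statistical DP saves only a constant factor in OTs over a fully secure search for an accurate split. With an arbitrary oracle and a growing number of candidates, it saves asymptotically nothing in PP's oracle traffic.

Our exponents are large, so the results are asymptotic. We have not determined the cost for regret between $\sqrt n/\mathrm{poly}(N)$ and $\sqrt{n\log N}$, or for tables whose width is comparable to $n$. The bounds count all ideal calls, including hash queries. They do not bound the number of public-key operations under computational privacy.

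## A Proof of Theorem 3

Sums over $i$ run over the $n'$ free records. The exponents hidden in $\lesssim$ do not depend on $a$, so a large $a$ absorbs them. Note that $\tau\ge R$, $n'\ge(1-1/N)n$ and $d\log b\le N$.

### A.1 Correctness

Consider the event that $\|w\|_\infty\le N/8$ and that all the sums
$$\sum_i m_c(x_i)y_i,\qquad \sum_i(m_c(x_i)-t/b),\qquad \sum_iy_i,\qquad S_c$$
have absolute value at most $\sqrt{nN}$. By Hoeffding's inequality and the logistic tail bound, it fails with probability at most $(6N+2)e^{-N/2}+2Ne^{-N/8}\le e^{-N/10}$.

On this event $|z_c|/\alpha_c\lesssim\sqrt n$, whereas $n\lesssim q$. Hence the restriction on $j_c$ in (S4) is inactive, and
$$G_c-\bar G_c=\sum_im_c(x_i)y_i-z_c/\alpha_c+O(1),\qquad n_c-\bar n_c=\sum_i(m_c(x_i)-t/b).$$
The point $(G_c,n_c,G)$ is thus at distance $\lesssim\sqrt n$ from the base point.

On the segment between these points, both children have size at least $n/(2b)$, and label sums are bounded by sizes. So the second derivatives of (1) are $O(b/n)$. Taylor's theorem gives
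$$|L_c-\bar L-(S_c-z_c)|\lesssim1.$$
Since $S-z=\tau(N\theta+w)$, we obtain $|L_c-\bar L-N\tau\theta_c|\le N\tau/4$ for all $c$. Regret at most $\tau$ then implies $\max_c\theta_c-\theta_J\le1/2+1/N<1$. This proves (a).

### A.2 The Subspace

Regard AP and the oracle as one party. Then $\Pi$ is the transcript of an ordinary two-party protocol with PP. Grouping the conditional probabilities of the messages by sender gives
$$\Pr[\Pi=\pi\mid X,y,z]=A_\pi(y)\,B_\pi(X,z).\tag{3}$$

Let $\nu_{z,\pi}$ be the distribution on tables proportional to $B_\pi(\cdot,z)$. Let $\Delta(x)\in\mathbb R^N$ have coordinates $\alpha_cm_c(x)+\alpha_c''$, so that flipping $y_i$ changes $S$ by $-2y_i\Delta(x_i)$. Define
$$\Delta_i=\Delta(x_i),\qquad \bar\Delta_i=\mathbb E_{\nu_{z,\pi}}[\Delta_i\mid x_{<i}],\qquad \zeta_i=\Delta_i-\bar\Delta_i,\qquad \Sigma=\frac1{n'}\sum_i\zeta_i\zeta_i^\top .$$
These are functions of $\omega$ with entries in $[-1,1]$.

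Let $U$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $R^{-1/4}$.

### A.3 Flatness

Fix $\theta$. Let $\varphi$ be the density of $w$, and put $\sigma=\nabla\ln\varphi(w)$. The logistic log-density has first and second derivatives bounded by $1$ in absolute value.

Given $\omega$, the law of $y$ is proportional to $A_\pi(y)\varphi(w)$, where $w=(S-z)/\tau-N\theta$. Also
$$\nabla_\theta p_\theta(\omega)=-Np_\theta(\omega)\,\bar\sigma,\qquad \bar\sigma=\mathbb E[\sigma\mid\omega].$$
We will show that $\mathbb E\|\Sigma\bar\sigma\|\lesssim R^{-1/2}$.

**Flipping One Label.** Let $y^i$ be $y$ with its $i$th label flipped. Let $\chi_i$ be the indicator that $A_\pi(y)$ and $A_\pi(y^i)$ are positive and within a factor $2e^{\varepsilon_{\rm AP}}$ of each other. It is unchanged by the flip.

We claim that $\Pr[\chi_i=0]\le4\delta$. Condition on $(X,y,z)$. By (3), $A_\pi(y)/A_\pi(y^i)$ is the likelihood ratio of $\Pi$ on two neighboring inputs. By (2), it is too large with probability at most $2\delta$. The event that it is too small has probability at most $2\delta$ under $y^i$, and no larger probability under $y$.

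Set
$$\varrho_i=\frac{\varphi(w-2y_i\Delta_i/\tau)}{\varphi(w)},\qquad \psi_i=\chi_i\,y_i\Big(1+\frac{A_\pi(y^i)}{A_\pi(y)}\Big).$$
Then $|\psi_i|\le3N$, and $\psi_i$ depends only on $(y,\pi)$. Substituting $y^i$ for $y$ in the sum that defines $\mathbb E[\chi_iy_i\varrho_i\mid\omega]$ gives
$$\mathbb E[\chi_iy_i(1-\varrho_i)\mid\omega]=\mathbb E[\psi_i\mid\omega].\tag{4}$$

Taylor's theorem gives, uniformly in $w$,
$$y_i(1-\varrho_i)=\frac2\tau\langle\Delta_i,\sigma\rangle+O(N^2/\tau^2).$$
Multiply (4) by $\tau\zeta_i/(2n')$ and sum over $i$. Use $\sum_i\zeta_i\Delta_i^\top=n'\Sigma+\sum_i\zeta_i\bar\Delta_i^\top$, and bound the terms with $\chi_i=0$ by their size. Taking norms and expectations yields
$$\mathbb E\|\Sigma\bar\sigma\|\lesssim\frac\tau n\,\mathbb E\Big\|\sum_i\psi_i\zeta_i\Big\|+\frac1n\,\mathbb E\Big\|\sum_i\zeta_i\bar\Delta_i^\top\Big\|+\delta+\frac1\tau.\tag{5}$$

**Removing the Hint.** Let $\mathbb P$ be the actual law of $(X,y,z,\Pi)$. Define $\mathbb Q$ by drawing $z$ from its marginal, independently of $(X,y)$, and then running the protocol.

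The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $D=I(z;X,y)$, in nats. Each $z_c$ has variance at most $n+4\tau^2$, and each $\tau w_c$ has differential entropy $\ln\tau+2$. The Gaussian bound on entropy therefore gives $D\le N(\ln R+1)$.

Under $\mathbb Q$, conditionally on $(y,z,\Pi)$, the table has law $\nu_{z,\pi}$ by (3). Under this conditioning $\psi_i$ is constant and $\bar\Delta_i$ is determined by $x_{<i}$. So every entry $Y$ of either sum in (5) is a martingale sum with increments bounded by $3N$. The Azuma–Hoeffding bound gives
$$\mathbb E_{\mathbb Q}\,e^{s|Y|}\le2e^{9N^2ns^2/2}\qquad(s>0).$$
Apply the entropy inequality $s\,\mathbb E_{\mathbb P}|Y|\le D+\ln\mathbb E_{\mathbb Q}e^{s|Y|}$ and optimize $s$:
$$\mathbb E_{\mathbb P}|Y|\le3N\sqrt{2n(D+\ln2)}\lesssim\sqrt{n\ln R}.$$

Substituting in (5), we get $\mathbb E\|\Sigma\bar\sigma\|\lesssim\sqrt{\ln R}/R\le R^{-1/2}$. Since $\|P\bar\sigma\|\le R^{1/4}\|\Sigma\bar\sigma\|$, the integral in (b) is $\lesssim R^{-1/4}$. It is therefore at most $R^{-1/5}$.

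### A.4 Cost

We bound $I(X;z,\Pi)$, in bits, from both sides.

**Privacy Limits the Information.** Fix $y$, $\theta$ and all free rows other than $x_i$. Changing $x_i$ changes the log-density of $z$ by at most $2N/\tau$. For each fixed $z$, the transcript $T$ is $(\varepsilon_{\rm PP},\delta)$-DP in $x_i$. Hence $x_i\mapsto(z,T)$ is $(\varepsilon',\delta)$-DP, with $\varepsilon'=\varepsilon_{\rm PP}+2N/\tau$.

The DP inequality also holds between each output law of this channel and the average of these laws. By (2), the information density exceeds $1+\varepsilon'\log e$ with probability at most $2\delta$. It never exceeds $d\log b$. The rows are independent of each other and of $(y,\theta)$, so
$$I(X;z,T)\le\sum_iI(x_i;z,T\mid x_{-i},y,\theta)\le n'\big(\varepsilon_{\rm PP}\log e+\tfrac32\big).$$
Given $T$, the possible strings $V$ form a prefix-free set with lengths at most $k$. Thus
$$I(X;z,\Pi)\le k+n'\big(\varepsilon_{\rm PP}\log e+\tfrac32\big).\tag{6}$$

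**A Small Subspace Compresses the Table.** We describe $X$ to a decoder who knows $(z,\Pi)$.

Let $\iota(x)\in\{0,1\}^N$ have coordinates $\mathbf 1[x_f=t]$ for $t<b$. This vector determines $x$. Let $\mathsf D$ be the invertible linear map that divides coordinate $c$ by $\alpha_c$ and then takes consecutive differences within each feature. Then $\|\mathsf D\|\lesssim1$ and
$$\mathsf D\zeta_i=\iota(x_i)-\bar\iota_i,\qquad \bar\iota_i=\mathbb E_{\nu_{z,\pi}}[\iota(x_i)\mid x_{<i}].$$

Put $r=\dim U$. In an $N\times r$ basis matrix of $\mathsf DU$, choose a set $\mathcal I$ of $r$ rows with maximum absolute determinant. By Cramer's rule, there is $\mathsf C\in[-1,1]^{N\times r}$ such that $v=\mathsf Cv_{\mathcal I}$ for every $v\in\mathsf DU$. Consequently
$$\|\mathsf D\zeta_i-\mathsf C(\mathsf D\zeta_i)_{\mathcal I}\|_\infty\lesssim\mathrm{dist}(\zeta_i,U).$$

Call row $i$ *exceptional* if the left side exceeds $1/4$. By the definition of $U$,
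$$\frac1{n'}\sum_i\mathrm{dist}(\zeta_i,U)^2=\mathrm{tr}\big((I-P)\Sigma\big)\le NR^{-1/4}.$$
So the fraction of exceptional rows is always $\lesssim R^{-1/4}$.

The description has three parts:

1. The set $\mathcal I$, and the matrix $\widehat{\mathsf C}$ obtained by rounding $\mathsf C$ to multiples of $1/(8N)$.
2. The set of exceptional rows and their values.
3. The vectors $\iota(x_i)_{\mathcal I}$ for all $i$.

The decoder proceeds in order. Knowing $x_{<i}$, it computes $\bar\iota_i$. If row $i$ is not exceptional, it recovers $\iota(x_i)$ by rounding
$$\bar\iota_i+\widehat{\mathsf C}\,(\iota(x_i)-\bar\iota_i)_{\mathcal I},$$
whose coordinatewise error is at most $1/4+1/16$.

Part 1 takes $O(N^2\log N)$ bits. For part 2, the entropy bound on binomial coefficients applies. Together these parts take at most $n'/4$ bits.

For part 3, let $s_f$ be the number of buckets $t\in[b]$ with $(f,t)\notin\mathcal I$. An entry of feature $f$ is either given exactly or declared to lie among these $s_f$ buckets. Use a Shannon code for the whole list, with product probabilities that assign $1/b$ and $s_f/b$ to these two kinds of symbols.

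Let $E$ be the largest deviation of any bucket count in $X$ from $n'/b$. Summing the variances gives $\mathbb E E\le\sqrt{n'd}$. The code length is at most
$$n'd\log b-\sum_fs_f\,(n'/b-E)\log s_f+1.$$

Put $\gamma_f=(s_f-1)/(b-1)$. These numbers have average $\gamma$. We have $s_f/b\ge\gamma_f$, and concavity of the logarithm on $[1,b]$ gives $\log s_f\ge\gamma_f\log b$. Therefore
$$\sum_f\frac{s_f}{b}\log s_f\ge\sum_f\gamma_f^2\log b\ge\gamma^2d\log b .$$

Conditional entropy is at most expected description length, so
$$H(X\mid z,\Pi)\le(1-\mathbb E\gamma^2)\,n'd\log b+n'/2.$$
Together with (6) and $H(X)=n'd\log b$, this gives
$$k\ge n'\big(\mathbb E[\gamma^2]\,d\log b-\varepsilon_{\rm PP}\log e-2\big).$$
Finally $(n-n')\,d\log b\le n$, which proves (c). ∎

## B Proof of Theorem 2

Choose $a_0\ge2500$ large enough for Theorem 3. By Theorem 3(c), it suffices to find a prior under which $\mathbb E\gamma^2$ is large. Both parts move $\theta$ along $U$, using the following lemma.

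**Lemma 1.** *Let $u(\omega)\in U(\omega)$ satisfy $\|u\|\le M$. Let $\mu_s$, for $s\in[0,1]$, be probability densities on $\mathbb R^N$. Suppose that $0\le F(\theta,\omega)\le K\mu_s(\theta+su(\omega))$ for all $s$. Then*
$$\iint F(\theta,\omega)\,|p_{\theta+u(\omega)}(\omega)-p_\theta(\omega)|\,d\theta\,d\omega\le KM\xi .$$

*Proof.* We have $|p_{\theta+u}-p_\theta|\le M\int_0^1\|P\nabla p_{\theta+su}\|\,ds$. For each $s$, bound $F$ by $K\mu_s(\theta+su)$. For each $\omega$, substitute $\theta'=\theta+su(\omega)$. Then apply Theorem 3(b) at each $\theta'$. ∎

### B.1 Constant Success Probability

Let $\mu$ have independent coordinates with density proportional to $(1-t^2)^4$ on $(-1,1)$. Write $\Psi=-\ln\mu$ and $\rho_j=1/(1-|\theta_j|)$. Then $\mathbb E\rho_j^4=O(1)$ and $|\partial_j\Psi|\le4\rho_j$. Moreover $0\le\partial_j^2\Psi\le32\rho_j^2$ at all points whose $j$th coordinate is within $1/(2\rho_j)$ of $\theta_j$.

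Put $\eta=(1-\beta)/100$ and $Q=I-P$. Suppose that $\mathbb E\gamma\le\gamma_0$ under the prior $\mu$, where $\gamma_0>0$ is sufficiently small in terms of $\beta$. We derive a contradiction.

**Choosing a Candidate.** For a candidate $c$, define
$$r=3Qe_c,\qquad Y=\sum_jr_j^2\rho_j^2,\qquad Z=\langle\nabla\Psi(\theta),r\rangle .$$
Choose $c$ uniformly and independently of $(\theta,\omega)$. Since $Q$ is a projection of trace $\gamma N$, Cauchy–Schwarz gives
$$\mathbb EY=\frac9N\,\mathbb E\sum_jQ_{jj}\rho_j^2=O(\sqrt{\gamma_0}),\qquad \mathbb EZ^2\le\frac9N\,\mathbb E\|\nabla\Psi\|^2=O(1).$$
Also $\Pr[J=c]=1/N$. By Markov's inequality, there are a constant $K_0=K_0(\beta)$ and a fixed $c$ such that
$$\mathcal E=\{Y\le\eta,\ |Z|\le K_0,\ J\ne c\}$$
has probability at least $1-\eta$.

On $\mathcal E$ we have $|r_j|\rho_j\le1/2$ for all $j$. Taylor's theorem then gives
$$|\ln\mu(\theta-sr)-\ln\mu(\theta)-sZ|\le16\eta\qquad(|s|\le1).$$
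Hence the values $\mu(\theta-sr)$ are within a factor $K=e^{2K_0+1}$ of each other, and
$$\mu(\theta-r)+\mu(\theta+r)\ge2e^{-16\eta}\mu(\theta).\tag{7}$$

**Planting the Candidate.** Let $\Pr_\pm$ denote probability under the prior $\mu$ shifted by $\pm3e_c$. Apply Lemma 1 with
$$u=\pm3Pe_c,\qquad \mu_s=\mu(\,\cdot\mp3se_c),\qquad F=\mathbf 1_{\mathcal E}\,\mu(\theta\mp r).$$
Its hypothesis holds because $\mu_s(\theta+su)=\mu(\theta\mp sr)$.

Furthermore $F\le\mathbf 1[J\ne c]\,\mu_1(\theta+u)$. Substituting $\theta'=\theta+u(\omega)$ therefore gives
$$\iint\mathbf 1_{\mathcal E}\,\mu(\theta\mp r)\,p_\theta(\omega)\,d\theta\,d\omega\le{\Pr}_\pm[J\ne c]+3K\xi .$$
Add the two inequalities, use (7), and bound $\Pr_-[J\ne c]$ by one:
$${\Pr}_+[J\ne c]\ge2e^{-16\eta}(1-\eta)-1-6K\xi\ge1-34\eta-6K\xi .$$

Under $\Pr_+$, the coordinate $\theta_c$ exceeds every other coordinate by at least $1$. So Theorem 3(a) gives $\Pr_+[J\ne c]\le1-100\eta+e^{-N/10}$. For large $N$ the two bounds contradict each other.

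Thus $\mathbb E\gamma>\gamma_0$, and $\mathbb E\gamma^2\ge\gamma_0^2$. This proves (i).

### B.2 The Sharp Constant

Now let $\eta$ be as in part (ii), and let $\mu$ be the standard Gaussian density. Theorem 3(a) gives
$$\Pr[\theta_J\le\max_c\theta_c-1]\le\beta':=1/R+2e^{-N/10}.$$
Put $\ell=2\sqrt{\ln N}$, so that $\Pr[\|\theta\|_\infty>\ell]\le2/N$. Let $P'$ be the projection onto $U\cap e_J^\perp$.

Suppose that $\|\theta\|_\infty\le\ell$ and $\dim U>\eta N/4$. For large $N$ we then have $\mathrm{tr}\,P'\ge\eta N/8$, so
$$\sum_c\big(|(P'\theta)_c|+\ell\big)\le2\ell N\le\frac{16\ell}{\eta}\sum_cP'_{cc}.$$
Hence at least one of the following events occurs:
$$\mathcal E_c=\Big\{\|\theta\|_\infty\le\ell,\ \ |(P'\theta)_c|+\ell\le\frac{16\ell}{\eta}P'_{cc}\Big\}.$$

Fix $c$. Set $u=3\ell P'e_c/P'_{cc}$ if $P'_{cc}\ge\eta/16$, and $u=0$ otherwise. This depends only on $\omega$. On $\mathcal E_c$,
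$$u_c=3\ell,\qquad u_J=0,\qquad \|u\|^2\le144\ell^2/\eta,\qquad |\langle u,\theta\rangle|\le48\ell^2/\eta .$$
Two facts follow on this event.

- For $s\in[0,1]$, we have $\mu(\theta)\le K\mu(\theta+su)$, where $K=e^{120\ell^2/\eta}=N^{480/\eta}$.
- At $\theta+u$, coordinate $c$ is at least $2\ell$ and coordinate $J$ is at most $\ell$. So $J$ misses the maximum by at least $1$.

Apply Lemma 1 with $F=\mathbf 1_{\mathcal E_c}\mu(\theta)$, $\mu_s=\mu$ and $M=N$. After substituting $\theta'=\theta+u(\omega)$, the two facts give
$$\Pr[\mathcal E_c]\le K\beta'+KN\xi .$$
Since $\xi\le N^{-500/\eta}$, the sum over $c$ is at most $1/N$ for large $N$.

Therefore $\Pr[\dim U>\eta N/4]\le3/N$, and
$$\mathbb E\gamma^2\ge(1-3/N)(1-\eta/4)^2\ge1-\eta .$$
This proves (ii). ∎

## C Proofs of Proposition 1 and Theorem 1

Write $\varepsilon$ for the common budget, and define $h(u,s)=\min(|u|,s)^2/(s+\Lambda)$ for $s\ge0$. This function is $2$-Lipschitz in $u$ and $1$-Lipschitz in $s$. Each fraction in (1) is a value of $h$, so the scores have sensitivity $O(1)$.

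### C.1 Proof of Proposition 1

For cost $\lceil nd\log b\rceil$, both parties send their data to the oracle. It runs the exponential mechanism and returns $J$ to AP, who announces it.

For cost $0$, AP publishes its labels by $\varepsilon$-randomized response. PP rescales them to be unbiased, and substitutes the resulting label sums into the expression of (1) through $h$. By Hoeffding's inequality, the expected largest error in a score is $O(\sqrt{n\log N})$.

For fixed published labels, these estimated scores have sensitivity $O(1)$ in PP's rows. PP runs the exponential mechanism on them and announces the result. ∎

### C.2 Proof of Theorem 1

We use two published facts.

- Any permutation of $s$ wires can be realized by setting the switches of a fixed network with $O(s\log s)$ switches [14].
- Two honest-but-curious parties can evaluate a Boolean circuit with $O(1)$ ideal bit OTs per gate, so that each view can be simulated perfectly from that party's input and the output [13].

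**Label Counts.** Fix a feature and divide the records into blocks of size at most $b^2$. Within a block, PP assigns the records to $2b$ cells of capacity $b$, so that each cell contains records from one bucket only. This is possible because the number of cells needed is at most $b^2/b+b$.

A permutation network, with switches set by PP's inputs, routes the bits $(y_i+1)/2$ to their cells and fills unused positions with zeros. The circuit sums each cell. For each threshold, PP inputs $2b$ bits that select the cells on its left, and the circuit adds the selected sums.

These operations take $O(b^2\log b)$ gates per block. There are at most $2n/b^2$ blocks, and adding their results in balanced trees takes $O((n/b)\log b)$ more gates. PP also inputs every $n_c$, and AP inputs $G$. Over all features, $O(nd\log b)$ gates therefore produce the arguments of every score.

**Selection.** Take the exponential mechanism with budget $\varepsilon/2$, and mix it with the uniform distribution with weight $1/n$. The mixture is $\varepsilon/2$-DP. Its expected regret is $O(\log N)$, because $|L_c|\le n$.

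Every probability in the mixture is at least $1/(nN)$. So $N\,\mathrm{polylog}(nN)$ gates compute a dyadic distribution whose probabilities are within a factor $e^{\varepsilon/4}$ of these. The circuit samples from it using the XOR of random bits supplied by both parties.

The output is $(\varepsilon,0)$-DP and has expected regret $O(\log N)$. By perfect simulation, both views are $(\varepsilon,0)$-DP as well. ∎
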